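\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\diag}{diag}

\title{A sharp condition for estimating both parameters\\ of the Pitman sampling formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[3]

\begin{abstract}\noindent
One partition of $n$ is observed from the Pitman sampling formula, whose parameters $\alpha\in[0,1)$ and $\theta>-\alpha$ are both unknown and may depend on $n$ in any way. Put
\[
\Lambda=(1-\alpha)(\theta+\alpha)\min\{1/\alpha,L,L^3\},\qquad L=\log\Bigl(1+\frac{n}{1+\theta+\alpha}\Bigr).
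\]
We prove that $\theta+\alpha$ can be estimated with vanishing relative error, locally uniformly in the parameters, if and only if $\Lambda\to\infty$. For fixed $\alpha\in(0,1)$ this means $1\ll\theta\ll n^{3/2}$. Whenever $\Lambda\to\infty$, the model is locally asymptotically normal with an explicit information matrix, and the maximum likelihood estimator over the whole parameter space attains the optimal relative error $\Lambda^{-1/2}$. It is jointly asymptotically normal and efficient if, in addition, $\alpha$ is large compared with its standard error. Under $\Lambda\to\infty$ we also find the sharp boundary for detecting a departure from the Ewens sampling formula. It lies at $\alpha\asymp(\theta L^3)^{-1/2}$ and is attained by the likelihood ratio test.
\end{abstract}

\vspace{5truemm}
\textbf{MSC2020 subject classifications}: 62F12, 60C05, 62F05.

\section{Introduction}

For a partition of an integer $n\ge2$, let $C_m$ be the number of parts equal to $m$, and let $K=\sum_mC_m$ be the length. Write $(x)_i=x(x+1)\cdots(x+i-1)$ and
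\[
\Omega=\{\omega=(\theta,\alpha)^\top:\ 0\le\alpha<1,\ \theta>-\alpha\}.
\]
The \textit{Pitman sampling formula} \cite{P95,P06} with parameter $\omega\in\Omega$ gives this partition the probability
\begin{equation}\label{PSF}
n!\,\frac{\prod_{j=1}^{K-1}(\theta+j\alpha)}{(\theta+1)_{n-1}}\prod_{m=1}^n\left(\frac{(1-\alpha)_{m-1}}{m!}\right)^{C_m}\frac1{C_m!}.
\end{equation}
The boundary $\alpha=0$ is the Ewens sampling formula \cite{E}. Up to a term free of $\omega$, the log-likelihood is
\begin{equation}\label{lik}
\ell(\omega)=\sum_{j=1}^{K-1}\log(\theta+j\alpha)-\sum_{i=1}^{n-1}\log(\theta+i)+\sum_mC_m\sum_{l=1}^{m-1}\log(l-\alpha).
\end{equation}
We ask when a single partition determines both parameters, and how accurately.

For fixed $\omega$ with $\alpha>0$, it does not. Laws with the same $\alpha$ and different $\theta$ remain mutually absolutely continuous for $n=\infty$ \cite{P06}. Koriyama, Matsuda and Komaki~\cite{KMK} proved that the maximum likelihood estimator (MLE) of $\alpha$ is then asymptotically mixed normal, while the MLE of $\theta$ has a random limit. In applications, however, the fitted $\theta$ is often very large. Tsukuda~\cite{T20} pointed out that the estimates in Hoshino's study of disclosure risk~\cite{H} reach the order of the sample size, and therefore proposed the regime $\theta\to\infty$, $\theta/n\to0$ for fixed $\alpha>0$. He showed that $K$ concentrates in this regime, as it does for $\alpha=0$, and asked for its fluctuations. This leaves two statistical questions. Are such large estimates of $\theta$ reliable? And if $K$ resembles the length of an Ewens partition, when can the two models be told apart?

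The closest result on estimation is that of Ascolani, Beraha and Favaro~\cite{ABF}. They found the first-order behavior of the MLE under assumptions that cover $\theta=\lambda n^\beta$ with fixed $\alpha,\beta\in(0,1)$, which gives consistency in that case. They left rates of convergence open. For known $\alpha=0$ and growing $\theta$, the MLE was studied by Tsukuda~\cite{T17}.

We treat arbitrary sequences in $\Omega$, including those with $\alpha\to0$ or $\alpha\to1$. The answers depend on one number $\Lambda$, defined in \eqref{Lam}.
\begin{enumerate}
\item If $\Lambda\to\infty$, the model is locally asymptotically normal and the global MLE has the usual first-order expansion, with the usual correction near $\alpha=0$ (Theorem~\ref{main}).
\item Otherwise no estimator of $\theta+\alpha$ is locally uniformly consistent (Theorem~\ref{low} and Corollary~\ref{iff}).
\item If $\Lambda\to\infty$, the Ewens model can be rejected with both error probabilities tending to zero exactly when $\alpha^2\theta L^3\to\infty$. The optimal power at the boundary is explicit (Theorem~\ref{test}).
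\end{enumerate}
For example, let $\alpha\in(0,1)$ be fixed, $\theta\to\infty$ and $\theta/n\to0$. Then the MLE satisfies
\begin{equation}\label{ex}
\left(\sqrt{\frac{1-\alpha}{\alpha\theta}}\,(\hat\theta-\theta),\ \sqrt{\frac{n^\alpha\theta^{1-\alpha}I(\alpha)}{\alpha}}\,(\hat\alpha-\alpha)\right)\Rightarrow N(0,\mathrm{Id}),
\end{equation}
where $\Rightarrow$ is weak convergence and
\[
I(\alpha)=\frac1{\alpha^2}+\sum_{l\ge1}\frac{(1-\alpha)_l}{l!\,(l-\alpha)^2}
\]
is the Fisher information of the Sibuya distribution, which also appears in \cite{KMK}.

The main difficulty is global. The function $\ell$ is not concave, $\Omega$ is not compact, and $\Lambda$ may grow arbitrarily slowly. We deal with this by showing that, for typical data, every stationary point of $\ell$ is a strict local maximum. Normality of the score is deduced from convergence of the observed information, an idea due to Sweeting~\cite{S}.

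\begin{remark}
For $\theta=\lambda n$ and fixed $\alpha$, laws of large numbers and central limit theorems for $K$ were proved by Contardi, Dolera and Favaro~\cite{CDF} and Ribeiro~\cite{R}. Bercu, Contardi, Dolera and Favaro~\cite{BCDF} extended them to finitely many counts $C_m$. The functions $c_m$ in \eqref{cm} are rescaled versions of the limits found there. Estimation from an independent sample of a fixed distribution is studied by Franssen and van der Vaart~\cite{FV}.
\end{remark}

\section{Asymptotic regime}

The parameter $\omega$ depends on $n$, and limits are taken as $n\to\infty$. For positive quantities, $x\lesssim y$ means that $x/y$ is bounded, $x\asymp y$ means $x\lesssim y\lesssim x$, and $x\sim y$ means $x/y\to1$. A prime or a hat marks a quantity computed at the parameter with the same mark. With $1/0=\infty$, define
\begin{equation}\label{Lam}
\eps=1-\alpha,\quad\tau=\theta+\alpha,\quad L=\log\Bigl(1+\frac n{1+\tau}\Bigr),\quad\Lambda=\eps\tau\min\{1/\alpha,L,L^3\}.
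\end{equation}
Our regime is
\begin{equation}\label{AR}
\Lambda\to\infty.
\end{equation}
Since $\Lambda\le\tau/\alpha$, it implies that $\theta>0$ eventually, $\alpha/\theta\to0$ and $\theta\sim\tau$.

Every subsequence has a further subsequence along which $\alpha\to\alpha_0\in[0,1]$ and one of the following cases holds. It suffices to prove limit theorems along such subsequences.
\[
\begin{array}{lll}
\text{Case 1:}&L\to0,&\Lambda\sim\eps\theta L^3\sim\eps n^3/\theta^2;\\
\text{Case 2:}&L\to L_0\in(0,\infty),&\Lambda\asymp\eps\theta\asymp\eps n;\\
\text{Case 3:}&L\to\infty,\ \alpha L\to x\in[0,\infty),\quad&\Lambda\asymp\theta L;\\
\text{Case 4:}&\alpha L\to\infty,&\Lambda\sim\eps\theta/\alpha.
\end{array}
\]
Under \eqref{AR}, we have $\theta\to\infty$ in Cases 1 and 2, and whenever $\alpha_0>0$.

Call a sequence $\omega'\in\Omega$ \textit{close} to $\omega$ if
\[
\theta'\sim\theta,\qquad\eps'\sim\eps,\qquad(\alpha'-\alpha)L\to0.
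\]
Under \eqref{AR}, a close sequence has $\tau'\sim\tau$, $L'\sim L$ and $\alpha'L'-\alpha L\to0$. Hence it satisfies \eqref{AR} and belongs to the same case, with the same limits.

\begin{remark}
For fixed $\alpha\in(0,1)$, \eqref{AR} says that $\theta\to\infty$ and $\theta=o(n^{3/2})$. This contains the regime of \cite{T20}, the polynomial regime of \cite{ABF} and the linear regime of \cite{BCDF,CDF,R}. For $\alpha=0$, it says that $\theta\log n\to\infty$ and $\theta=o(n^{3/2})$. The exponent $3/2$ marks the disappearance of parts of size three. Parts of size two persist up to $\theta\asymp n^2$, but to first order they measure only $(1-\alpha)/\theta$.
\end{remark}

\section{Results}

\subsection{The likelihood under \eqref{AR}}

Put $k=K-1$, $a_j=(\theta+j\alpha)^{-1}$, $b_i=(\theta+i)^{-1}$, and
\[
\varphi_\alpha(m)=\sum_{l=1}^{m-1}\frac1{l-\alpha},\quad\psi_\alpha(m)=\sum_{l=1}^{m-1}\frac1{(l-\alpha)^2},\quad W_1=\sum_mC_m\varphi_\alpha(m),\quad W_2=\sum_mC_m\psi_\alpha(m).
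\]
Unless stated otherwise, sums over $j$ run from $1$ to $k$, and sums over $i$ from $1$ to $n-1$. The derivatives of $\ell$ are
\begin{equation}\label{der}
\begin{gathered}
U:=\partial_\theta\ell=\sum_ja_j-\sum_ib_i,\qquad\partial_\alpha\ell=\sum_jja_j-W_1,\\
H:=-\nabla^2\ell=\begin{pmatrix}\sum_ja_j^2-\sum_ib_i^2&\sum_jja_j^2\\ \sum_jja_j^2&\sum_jj^2a_j^2+W_2\end{pmatrix}.
\end{gathered}
\end{equation}
A \textit{stationary point} is a point of $\Omega$ at which both first derivatives vanish.

For $\theta>0$ and $s\ge0$, let
\begin{equation}\label{cm}
t(s)=\theta\int_0^s\e^{\alpha r}dr,\qquad c_m(s)=\theta\e^{\alpha s}\frac{(\eps)_{m-1}}{m!}(1-\e^{-s})^m,\qquad c_m=c_m(L).
\end{equation}
Our information matrix $J$ is the continuous version of $H$ in which $t(L)$ and $c_m$ replace $K$ and $C_m$:
\begin{equation}\label{J}
(u,v)J(u,v)^\top=\int_0^{t(L)}\frac{(u+vz)^2}{(\theta+\alpha z)^2}dz-\frac{1-\e^{-L}}{\theta}u^2+v^2\sum_{m\ge1}c_m\psi_\alpha(m).
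\end{equation}
It is positive definite by \eqref{Jvar} below. Let $\sigma_\theta^2$ and $\sigma_\alpha^2$ be the diagonal entries of $J^{-1}$. Let $\mathcal H$ be the half-plane of those $h\in\mathbb R^2$ for which $\omega+J^{-1/2}h$ has a nonnegative second coordinate. Its boundary is at distance $\alpha/\sigma_\alpha$ from the origin. Let $\Pi$ be the Euclidean projection onto $\mathcal H$.

\begin{theorem}\label{main}
Suppose that \eqref{AR} holds, and let $Z=J^{-1/2}\nabla\ell(\omega)$.
\begin{enumerate}
\item[(i)] We have $Z\Rightarrow N(0,\mathrm{Id})$ and, for every $R>0$,
\[
\sup_{h\in\mathcal H,\ |h|\le R}\left|\ell(\omega+J^{-1/2}h)-\ell(\omega)-h^\top Z+\tfrac12|h|^2\right|=o_p(1).
\]
\item[(ii)] With probability tending to one, $\ell$ has a unique maximizer $\hat\omega$ over $\Omega$. It satisfies
\[
J^{1/2}(\hat\omega-\omega)=\Pi Z+o_p(1),\qquad2\{\ell(\hat\omega)-\ell(\omega)\}=|Z|^2-|Z-\Pi Z|^2+o_p(1).
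\]
Each of $\hat\theta/\theta$, $\hat\tau/\tau$ and $\hat\eps/\eps$ is $1+O_p(\Lambda^{-1/2})$. If $\alpha/\sigma_\alpha\to\infty$, then $J^{1/2}(\hat\omega-\omega)=Z+o_p(1)$, so that $\hat\omega$ is asymptotically normal and efficient. This last condition holds in Case 4, and whenever $\liminf\alpha>0$.
\item[(iii)] The variances are as follows:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
\text{Case}&\sigma_\theta^2/\theta^2&\sigma_\alpha^2\\ \hline
1&\sim\dfrac{6(2-\alpha)\theta^2}{(1-\alpha)n^3}&\sim\dfrac{6(1-\alpha)(2-\alpha)\theta^2}{n^3}\\
2&\asymp\dfrac1{(1-\alpha)n}&\asymp\dfrac{1-\alpha}n\\
3&\sim\dfrac{\gamma_2}{(\gamma_0\gamma_2-\gamma_1^2)\theta L}&\sim\dfrac{\gamma_0}{(\gamma_0\gamma_2-\gamma_1^2)\theta L^3}\\
4&\sim\dfrac\alpha{(1-\alpha)\theta}&\sim\dfrac\alpha{\theta\e^{\alpha L}I(\alpha)}
\end{array}
\]
Here $\gamma_p=\int_0^\kappa z^p(1+xz)^{-2}dz$ and $\kappa=\int_0^1\e^{xs}ds$.
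\end{enumerate}
\end{theorem}

The proof uses coordinates $\xi$ and a diagonal matrix $T=\diag(T_1,T_2)$ adapted to each case. In Case 1, take $\xi=(\rho,\eta)^\top=(\eps/\theta,1/\theta)^\top$. In the other cases, take $\xi=\omega$. Let $Q=\partial\xi/\partial\omega$ at the true parameter, and let $H^\xi=-\nabla_\xi^2\ell$. In Case 1 we have the exact relation
\begin{equation}\label{proj}
\xi'-\xi=(\theta/\theta')\,Q(\omega'-\omega).
\end{equation}
Set
\[
T=\begin{cases}
\diag\bigl(\rho(\eps\theta L^2)^{-1/2},\ \eta(\eps\theta L^3)^{-1/2}\bigr)&\text{in Case 1},\\
(\eps\theta)^{-1/2}\diag(\theta,\eps)&\text{in Case 2},\\
(\theta L)^{-1/2}\diag(\theta,1/L)&\text{in Case 3},\\
(\eps\theta/\alpha)^{-1/2}\diag(\theta,\alpha\eps\e^{-\alpha L/2})&\text{in Case 4}.
\end{cases}
\]
The constraint $\alpha'\ge0$ on the point $\xi'=\xi+Tg$ defines a half-plane $\mathcal G\ni0$ of vectors $g$. For bounded $g\in\mathcal G$, this point is close to $\omega$. Also, $T'T^{-1}\to\mathrm{Id}$ for every close sequence. The next lemma is proved in Section~\ref{tech}.

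\begin{lemma}\label{key}
Suppose that \eqref{AR} and one of Cases 1--4 hold. There is a positive definite matrix $\Gamma$, depending only on the case and its limits, with the following properties.
\begin{enumerate}
\item[(a)] $TQ^{-\top}JQ^{-1}T\to\Gamma$. In Cases 1, 3 and 4, respectively, $\Gamma$ equals
\[
\diag\Bigl(\frac12,\frac1{6(2-\alpha_0)}\Bigr),\qquad\begin{pmatrix}\gamma_0&\gamma_1\\ \gamma_1&\gamma_2\end{pmatrix},\qquad\diag\bigl(1,\lim\eps\alpha^2I(\alpha)\bigr).
\]
\item[(b)] For every $R>0$, $\sup_{g\in\mathcal G,\,|g|\le R}\|TH^\xi(\xi+Tg)T-\Gamma\|=o_p(1)$.
\item[(c)] With probability tending to one, $1<K<n$ and $H$ is positive definite at every stationary point.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (iii) follows by inverting the matrix in Lemma~\ref{key}(a). In Case 1, we use
\begin{equation}\label{Qinv}
Q^{-1}(\rho r_1,\eta r_2)^\top=(-\theta r_2,\ \eps(r_2-r_1))^\top.
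\end{equation}
In all cases, the table gives $\sigma_\theta/\theta\asymp\Lambda^{-1/2}$ and $\sigma_\alpha\lesssim\min(\eps,\theta)\Lambda^{-1/2}$. In Case 4 it also gives $\sigma_\alpha=o(\alpha)$.

For (i), we adapt the argument of \cite{S} to the boundary. Along a subsequence, $\mathcal G$ converges to a half-plane or to $\mathbb R^2$. Let $\mathcal G_0$ be the interior of the limit. For $g\in\mathcal G_0\cup\{0\}$, let $\Prob_g$ be the law at $\xi+Tg$. Lemma~\ref{key}(b) applies to this close sequence with the same $\Gamma$. Hence, with $Y=T\nabla_\xi\ell(\xi)$, Taylor's formula gives
\begin{equation}\label{quad}
\ell(\xi+Tf)-\ell(\xi)=f^\top Y-\tfrac12f^\top\Gamma f+o_p(1)
\end{equation}
uniformly over bounded $f\in\mathcal G$, under each $\Prob_g$.

Fix $g\in\mathcal G_0$. For $f$ near $g$, the ratio $d\Prob_f/d\Prob_g$ has mean one under $\Prob_g$, and its logarithm is $(f-g)^\top Y+O_p(1)$. By Markov's inequality, $(f-g)^\top Y$ is bounded above in probability. The direction of $f-g$ is arbitrary, so $Y$ is tight under $\Prob_g$.

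Let $\nu$ be a vague subsequential limit of the law of $Y$ under $\Prob_0$. Since \eqref{quad} holds under both $\Prob_0$ and $\Prob_g$, the law of $Y$ under $\Prob_g$ converges vaguely to $\exp(g^\top y-g^\top\Gamma g/2)\nu(dy)$. By tightness, this measure has mass one. Thus the Laplace transforms of $\nu$ and $N(0,\Gamma)$ agree on the open set $\mathcal G_0$, and $Y\Rightarrow N(0,\Gamma)$ under $\Prob_0$.

The matrix $F=T^{-1}QJ^{-1/2}$ satisfies $F^\top\Gamma F\to\mathrm{Id}$ by Lemma~\ref{key}(a), and $Z=F^\top Y$. The point $\omega+J^{-1/2}h$ has coordinates $\xi+Tf$ with $f=(1+o(1))Fh$, uniformly over bounded $h$; in Case 1 this follows from \eqref{proj}. So \eqref{quad} proves (i).

By (i), the maximum of the likelihood over $\{h\in\mathcal H:|h|\le R\}$ is attained in $|h|<R$, with limiting probability arbitrarily near one if $R$ is large. Such a point is a local maximizer of $\ell$ on $\Omega$. By Lemma~\ref{key}(c) and Lemma~\ref{exact}(c), it is the unique global maximizer with probability tending to one. The strongly concave function $h^\top Z-|h|^2/2$ is maximized over $\mathcal H$ at $\Pi Z$. This gives the two expansions in (ii). The remaining assertions follow from the bounds on $\sigma_\theta$ and $\sigma_\alpha$.
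\end{proof}

\begin{remark}
The theorem holds along every sequence satisfying \eqref{AR}. It therefore holds uniformly over $\{\omega:\Lambda\ge\lambda_n\}$ for any $\lambda_n\to\infty$. In particular, the likelihood ratio confidence region calibrated by $\chi^2_2$ has at least its nominal asymptotic coverage, uniformly over that set. Its image is a confidence set for any function of $\omega$, such as the expected number of population uniques in disclosure risk assessment.
\end{remark}

\subsection{Necessity of \eqref{AR}}

Define the neighborhood
\[
\mathcal N(\omega)=\left\{\omega'\in\Omega:\ \frac{\tau'}\tau,\ \frac{\eps'}\eps,\ \frac{1+\alpha'L}{1+\alpha L}\in\Bigl[\frac12,2\Bigr]\right\}.
\]
Since $\Lambda\asymp\eps\tau\min(L,L^3)/(1+\alpha L)$, we have $\Lambda'\asymp\Lambda$ on $\mathcal N(\omega)$, with absolute constants.

\begin{theorem}\label{low}
There is an absolute constant $c>0$ such that, for all $n\ge2$, all $\omega\in\Omega$ and every positive estimator $\tilde\tau$,
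\[
\sup_{\omega'\in\mathcal N(\omega)}\Prob_{\omega'}\left(\Bigl|\log\frac{\tilde\tau}{\tau'}\Bigr|\ge\frac c{\sqrt{1+\Lambda}}\right)\ge\frac14.
\]
\end{theorem}

\begin{proof}
We construct a path $\omega_z\in\mathcal N(\omega)$, $1/2\le z\le1$, with $\omega_1=\omega$ and $\tau_z=z\tau$, along which the Fisher information for $\log z$ is at most $C(1+\Lambda)$. Here $C\ge1$ is absolute. Given such a path, take $\delta=\{4C(1+\Lambda)\}^{-1/2}$. Integrating the score along the path shows that the total variation distance between the laws at $z=1$ and $z=1-\delta$ is at most
\[
\tfrac12|\log(1-\delta)|\sqrt{C(1+\Lambda)}\le\tfrac12.
\]
The two values of $\log\tau_z$ differ by at least $\delta$. So at one of them the error is at least $\delta/2$ with probability at least $1/4$.

If $L\ge\log2$, keep $\alpha$ fixed and apply Lemma~\ref{varU}.

If $L<\log2$, then $n<2\tau$ and $\Lambda\asymp\eps n^3/\tau^2$. Take $\eps_z=z\eps$. Generate the partition by the Chinese restaurant process \cite{P06}. When $i$ items form $K_i$ blocks, the next item opens a block with weight $\tau_z+\alpha_z(K_i-1)$, and joins a given block of size $m$ with weight $m-1+\eps_z$. The derivative of the log-weight with respect to $\log z$ is $1-X$, where
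\[
X=x_i:=\frac{K_i-1}{\tau_z+\alpha_z(K_i-1)}\le\frac{2n}\tau\le4\qquad\text{or}\qquad X=\frac{m-1}{m-1+\eps_z},
\]
respectively. The Fisher information is the sum over $i$ of the expected conditional variances of $X$, so it is at most $\sum_i\E(X-x_i)^2$.

By exchangeability, two given items share a block with probability $\eps_z/(\theta_z+1)\le\eps/\tau$. Three do so with probability at most $2\eps_z/\tau_z^2\le4\eps/\tau^2$. Hence item $i+1$ joins a singleton, which gives $X=0$, with probability at most $n\eps/\tau$. It joins a larger block with probability at most $2n^2\eps/\tau^2$. The information is therefore at most
\[
n\left\{\frac{4n^2}{\tau^2}\cdot\frac{n\eps}\tau+16\cdot\frac{2n^2\eps}{\tau^2}\right\}\le\frac{40\eps n^3}{\tau^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{iff}
Let $\omega=\omega_n$ be any sequence in $\Omega$. There are estimators $\tilde\tau$ such that $\tilde\tau/\tau'\to1$ in $\Prob_{\omega'}$-probability, uniformly over $\omega'\in\mathcal N(\omega)$, if and only if $\Lambda\to\infty$. In that case the MLE is such an estimator, and its relative error has the optimal order $\Lambda^{-1/2}$.
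\end{corollary}

\begin{proof}
If $\Lambda\to\infty$, apply Theorem~\ref{main}(ii) to an arbitrary sequence $\omega'\in\mathcal N(\omega)$. Necessity and optimality follow from Theorem~\ref{low}.
\end{proof}

\subsection{Testing the Ewens model and fluctuations of the length}

Let $\mathrm{LR}=2\{\sup_\Omega\ell-\sup_{\theta'>0}\ell(\theta',0)\}$, and put
\[
V(L)=\frac{L^3}3+\int_0^L\sum_{m\ge1}\frac{(1-\e^{-s})^m}{m^2}\,ds-\frac{L^4}{4(L-1+\e^{-L})}.
\]
Let $\Phi$ be the standard normal distribution function, and let $z_\beta=\Phi^{-1}(1-\beta)$ for $0<\beta<1/2$.

\begin{theorem}\label{test}
The function $V$ is positive, and $V(L)\sim L^3/12$ both as $L\to0$ and as $L\to\infty$. Suppose that \eqref{AR} holds and that $\alpha\sqrt{\theta V(L)}\to d\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $d=\infty$, then $\mathrm{LR}\to\infty$ in probability.
\item[(ii)] If $d<\infty$, then $\mathrm{LR}\Rightarrow\max(N+d,0)^2$, where $N$ is standard normal. Thus the test $\mathrm{LR}>z_\beta^2$ has limiting power $\Phi(d-z_\beta)$. No test that has asymptotic level $\beta$ under all Ewens sequences $(\theta',0)$ with $\theta'\sim\theta$ has larger limiting power.
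\end{enumerate}
\end{theorem}

\begin{proof}
At $\alpha=0$, formula \eqref{Jent} gives $\sigma_\alpha^{-2}=\theta V(L)$. So the assertions about $V$ follow from Theorem~\ref{main}(iii), and $V(L)\asymp L^3$ on $(0,\infty)$.

Let $\ell_*(\alpha')=\max_{\theta'}\ell(\theta',\alpha')$ and $N_n=(0,1)J^{-1/2}Z/\sigma_\alpha$, so that $N_n\Rightarrow N$. By Lemma~\ref{exact}(a), $\ell(\cdot,\alpha')$ has only one critical point. We may therefore maximize the expansion in Theorem~\ref{main}(i) along a line. For bounded $R_n\in[0,\alpha/\sigma_\alpha]$, this gives
\begin{equation}\label{prof}
2\{\ell(\hat\omega)-\ell_*(\alpha-R_n\sigma_\alpha)\}=(N_n+R_n)^2-\min(N_n+\alpha/\sigma_\alpha,0)^2+o_p(1).
\end{equation}

If $d=\infty$, then $\alpha/\sigma_\alpha\to\infty$. Indeed, $\sigma_\alpha^2\lesssim1/(\theta L^3)$ in Cases 1--3, and $\sigma_\alpha=o(\alpha)$ in Case 4. By Lemmas~\ref{key}(c) and \ref{exact}(c), $\ell_*$ increases on $[0,\hat\alpha]$ with probability tending to one. Taking $R_n$ equal to a large constant in \eqref{prof} proves (i).

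If $d<\infty$, then $\alpha^2\max(1,L^2)\Lambda\lesssim\alpha^2\theta L^3=O(1)$. Hence $\alpha\to0$ and $\alpha L\to0$. It follows that $\sigma_\alpha^{-2}\sim\theta V(L)$, by the table in Cases 1 and 3 and by continuity of \eqref{Jent} in Case 2. Taking $R_n=\alpha/\sigma_\alpha\to d$ in \eqref{prof} gives the limit law.

Finally, consider the Ewens parameter given by the point of $\partial\mathcal H$ nearest to the origin. It has $\theta'\sim\theta$. Its log-likelihood ratio with respect to $\omega$ converges to $N(-d^2/2,d^2)$ under $\omega$. The power bound follows from the Neyman--Pearson lemma and Le Cam's third lemma \cite[Chapter 6]{V}.
\end{proof}

For fixed $\theta>0$, the detection boundary is thus $\alpha\asymp(\log n)^{-3/2}$. For $\theta\asymp n$, it is $\alpha\asymp n^{-1/2}$. As a by-product of Theorem~\ref{main}, we also obtain the limit law asked for in the concluding remark of \cite{T20}.

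\begin{corollary}
If $\alpha\in(0,1)$ is fixed, $\theta\to\infty$ and $\theta/n\to0$, then
\[
\sqrt\theta\left[\frac{\alpha K}{\theta\{(1+n/\theta)^\alpha-1\}}-1\right]\Rightarrow N(0,\alpha(1-\alpha)).
\]
\end{corollary}

\begin{proof}
This is Case 4, so $J_{11}\sim\eps/(\alpha\theta)$ and $\sqrt\theta\,\alpha U\Rightarrow N(0,\alpha\eps)$. Comparing sums with integrals gives
\[
\alpha U=\log\frac{\theta+\alpha K}{\theta(1+n/\theta)^\alpha}+O(1/\theta).
\]
Now exponentiate and use $(1+n/\theta)^\alpha\to\infty$.
\end{proof}

\section{Technical lemmas}\label{tech}

Write $D=n-K$ and $M=K-C_1$. The sum $\sum_{i>k}$ has $D$ terms. Since $a_j-b_j=\eps ja_jb_j$,
\begin{equation}\label{U2}
U=\eps\sum_jja_jb_j-\sum_{i>k}b_i.
\end{equation}

We also need some identities for \eqref{cm}. The binomial series gives the first two identities below. The third holds for bounded $f$, and follows from $\frac d{ds}c_m(s)=(m-1-\alpha)c_{m-1}(s)-(m-\alpha)c_m(s)$, $m\ge2$:
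\begin{equation}\label{ode}
\begin{gathered}
\sum_mc_m(s)=t(s),\qquad\sum_mmc_m(s)=\theta(\e^s-1),\\
\frac d{ds}\sum_mc_m(s)\sum_{l<m}f(l)=\sum_m(m-\alpha)c_m(s)f(m).
\end{gathered}
\end{equation}
Substituting $z=t(s)$ in \eqref{J}, we get
\begin{equation}\label{Jent}
\begin{gathered}
J_{11}=\int_0^L\frac{\e^{-\alpha s}-\e^{-s}}\theta\,ds,\qquad J_{12}=\int_0^L\frac{t(s)}{\theta\e^{\alpha s}}\,ds,\\
J_{22}=\int_0^L\left\{\frac{t(s)^2}{\theta\e^{\alpha s}}+\sum_m\frac{c_m(s)}{m-\alpha}\right\}ds.
\end{gathered}
\end{equation}
Put $w_0=\theta\e^{\alpha s}$ and $y_0=(u+vt(s))/w_0$. For $m\ge1$, put $w_m=(m-\alpha)c_m(s)$ and $y_m=-v/(m-\alpha)$. Then $\sum_{m\ge0}w_m=\theta\e^s$ and $\sum_{m\ge0}w_my_m=u$. Hence
\begin{equation}\label{Jvar}
(u,v)J(u,v)^\top=\int_0^L\min_{y\in\mathbb R}\sum_{m\ge0}w_m(y_m-y)^2\,ds,
\end{equation}
which is positive unless $u=v=0$.

\subsection{Bounds for finite $n$}

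\begin{lemma}\label{exact}
Suppose that $1<K<n$.
\begin{enumerate}
\item[(a)] Wherever $U=0$, we have $H_{11}\ge\eps\sum_jja_j^2b_j$. For each $\alpha$, the function $\ell(\cdot,\alpha)$ has exactly one critical point, which is its maximizer.
\item[(b)] At a stationary point, $\alpha(M-1)\le3k\eps$.
\item[(c)] If $H$ is positive definite at every stationary point, then $\ell$ has exactly one local maximizer $\hat\omega$ on $\Omega$. It is the global maximizer, and $\ell_*$ increases on $[0,\hat\alpha]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\e^\ell$ is the probability of any particular set partition with the observed block sizes. Choose one whose restriction to $\{1,2,3\}$ is $\{\{1,2\},\{3\}\}$. Then
\[
\e^\ell\le\frac{\eps\tau}{(\tau+\eps)(\tau+\eps+1)}\le\min(\eps,\tau,1/\tau).
\]
So $\ell$ has compact upper level sets in $\Omega$.

(a) If $U=0$, then $\sum_{i>k}b_i^2\le b_k\sum_j(a_j-b_j)\le\sum_j(a_j-b_j)b_j$. Therefore
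\[
H_{11}=\sum_j(a_j-b_j)(a_j+b_j)-\sum_{i>k}b_i^2\ge\sum_j(a_j-b_j)a_j=\eps\sum_jja_j^2b_j>0.
\]
Every critical point of $\ell(\cdot,\alpha)$ is thus a strict maximum, so there is exactly one. Call it $\theta(\alpha)$. It is smooth in $\alpha$ by the implicit function theorem.

(b) We may assume $\alpha>0$. Stationarity gives
\[
W_1=\sum_j(j-1)a_j+\sum_ib_i\le k/\alpha+\varphi_\alpha(n).
\]
Let $m_*\ge2$ be the largest part. Then $W_1\ge\varphi_\alpha(m_*)+(M-1)/\eps$. Also $\varphi_\alpha(n)-\varphi_\alpha(m_*)\le(n-m_*)/(m_*-1)\le2k$, because $n-m_*\le km_*$. Hence $(M-1)/\eps\le3k/\alpha$.

(c) A zero of $\ell_*'$ gives a stationary point $(\theta(\alpha),\alpha)$, and there $\ell_*''=-\det H/H_{11}<0$. So $\ell_*'$ has at most one zero, at which it changes from positive to negative. Since $\ell_*$ attains its supremum on $[0,1)$, it is strictly unimodal. Every local maximizer of $\ell$ lies on the curve $\theta(\alpha)$ and gives a local maximizer of $\ell_*$.
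\end{proof}

\begin{lemma}\label{varU}
We have $\E U=0$. If $L\ge\log2$, then $\tau^2\Var U\le C(1+\Lambda)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
The sample space is finite, so $\E U=0$ and $\Var U=\E H_{11}$. For $j\ge2$, we have $jb_j\le2$, and so $a_j^2-b_j^2\le2\eps ja_j^2b_j\le4\eps a_j^2$. Thus
\[
\tau^2\Var U\le\tau^2\sum_{j=1}^{n-1}(a_j^2-b_j^2)\le1+4\eps\tau/\alpha.
\]
Since $\tau a_j\le1$, we also have
\[
\tau^2\Var U\le\tau\,\E\sum_ja_j=\tau\sum_ib_i\le2+\tau L.
\]
Use the first bound if $\alpha\ge1/2$, and the smaller of the two otherwise.
\end{proof}

\subsection{Typical samples}

From now on, assume \eqref{AR} and one of Cases 1--4. Define the statistic
\[
\Delta=\begin{cases}
|C_2/c_2-1|+|C_3/c_3-1|+c_3^{-1}\sum_{m\ge4}mC_m&\text{in Case 1},\\[2pt]
(\eps n)^{-1}\sum_{m\ge2}m|C_m-c_m|&\text{in Case 2},\\[2pt]
\theta|U|/\Lambda+C_1/t(L)&\text{in Cases 3 and 4 with }\alpha_0=0,\\[2pt]
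\theta|U|/\Lambda+(\eps t(L))^{-1}\sum_{m\ge2}|C_m-c_m|\log m&\text{in Case 4 with }\alpha_0>0,
\end{cases}
\]
where $U$ is evaluated at the true parameter. A deterministic sequence of partitions, indexed by any subsequence of $n$, is \textit{typical} if $\Delta\to0$ along it.

\begin{lemma}\label{typ}
We have $\Delta=o_p(1)$. In Cases 3 and 4, a typical sequence satisfies
\begin{equation}\label{KM}
K\sim t(L),\qquad M\asymp\eps K\to\infty.
\end{equation}
In these cases it also satisfies $K/n\to0$ if $\alpha_0<1$, while if $\alpha_0=1$,
\begin{equation}\label{Dn}
D/(\eps n)\to\infty,\qquad D\lesssim\eps nL,\qquad\sum_mC_m\varphi_0(m)\lesssim M.
\end{equation}
\end{lemma}

\begin{proof}
For $r=1,2$ and $rm\le n$, counting ordered $r$-tuples of blocks of size $m$ gives the known factorial moments (see \cite{YS})
\[
\E[C_m\cdots(C_m-r+1)]=\mu_r\left(\frac{(\eps)_{m-1}}{m!}\right)^r\prod_{l=1}^{rm}\frac{n-l+1}{\theta+r\alpha+n-l},
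\]
where $\mu_r=\prod_{l=1}^r(\theta+l\alpha)\prod_i(1+r\alpha b_i)$. We have $\sum_ib_i=L+O(1/(1+\theta))$, $\sum_ib_i^2\le1/\theta$ and $\alpha/\theta\to0$. Hence $\mu_r\sim(\theta\e^{\alpha L})^r$. For fixed $m$, the two moments are therefore equivalent to $c_m$ and $c_m^2$. So $\E|C_m/c_m-1|\to0$ whenever $c_m\to\infty$. Now $c_m\gtrsim\Lambda$ for $m=2,3$ in Case 1. The same holds for each fixed $m\ge2$ in Case 2, and in Case 4 with $\alpha_0>0$.

In these three situations, $\tau\ge1$ eventually. Then, uniformly in $m\ge2$,
\[
c_m+\E C_m\lesssim\eps\theta\e^{\alpha L}m^{-1-\alpha}\left(\frac n{n+\tau-1}\right)^m.
\]
This bound and dominated convergence show that the sums in $\Delta$ have expectation $o(1)$. If $L\to\infty$ and $\alpha_0=0$, then $\E C_1/t(L)\lesssim\theta\e^{\alpha L}/t(L)\le\alpha+1/L\to0$. Lemma~\ref{varU} handles the term $\theta|U|/\Lambda$. Thus $\Delta=o_p(1)$.

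Now take a typical sequence in Case 3 or 4. We have $\sum_ja_j=t^{-1}(k)+O(1/\theta)$, where $t^{-1}$ is the inverse function. Therefore
\[
t^{-1}(k)=L+o(\Lambda/\theta)=L+o(\min\{1/\alpha,L\}).
\]
Since $\frac d{ds}\log t(s)\le\alpha+1/s$, we get $k\sim t(L)$. The relation $M\asymp\eps K$ follows from $\Delta\to0$, and $\eps t(L)\ge\eps\theta L\gtrsim\Lambda$. This proves \eqref{KM}. If $\alpha_0<1$, then $t(L)/n\le\theta L\e^{\alpha L}/n\lesssim L\e^{-\eps L}\to0$.

If $\alpha_0=1$, then $\sum_jja_jb_j\asymp\log(k/\theta)\asymp L$ and $U=o(\eps)$. So \eqref{U2} gives $\sum_{i>k}b_i\asymp\eps L$. With $p=D/(\theta+n-1)$, we have $p\le\sum_{i>k}b_i\le-\log(1-p)$. Hence $\min(1,\eps L)\lesssim D/n\lesssim\eps L$, which gives the first two relations in \eqref{Dn}. The third follows from $\Delta\to0$ and $\varphi_0(m)\lesssim\log m$.
\end{proof}

\subsection{The observed information}

\begin{lemma}\label{hess}
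Lemma~\ref{key}(a) holds. Moreover, $TH^\xi(\xi')T\to\Gamma$ for every typical sequence of partitions and every sequence $\omega'$ close to $\omega$.
\end{lemma}

\begin{proof}
In this proof, $a_j$, $b_i$, $W_2$ and $H$ are evaluated at $\omega'$.

\textit{Case 1.} Here $c_2\sim\eps\theta L^2/2$, $c_3\sim\eps(1+\eps)\theta L^3/6$ and $D\sim c_2\asymp\rho n^2$. As a function of $\xi$,
\[
\ell=\sum_j\log\{1+j(\eta-\rho)\}-\sum_i\log(1+i\eta)+\sum_mC_m\sum_{l<m}\log\{\rho+(l-1)\eta\}.
\]
The first two sums contribute $O(n^3)$ to $H^\xi_{11}$ and $H^\xi_{12}$. Pairing the terms with $i=j$ shows that they contribute $O(\rho n^4+Dn^2)=O(\rho n^4)$ to $H^\xi_{22}$. By typicality,
\[
H^\xi_{11}=\frac{c_2(1+o(1))}{\rho^2}+O(n^3),\quad H^\xi_{12}=O(n^3),\quad H^\xi_{22}=\frac{c_3(1+o(1))}{(\rho+\eta)^2}+O(\rho n^4).
\]
After scaling by $T$, the three $O$-terms are $O(L)$, $O(L^{1/2})$ and $O(L)$. This gives the stated limit.

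For $J$, take $(u,v)$ as in \eqref{Qinv}, with $r_1=g_1(\eps\theta L^2)^{-1/2}$ and $r_2=g_2(\eps\theta L^3)^{-1/2}$. By the Cauchy--Schwarz inequality, the integrand in \eqref{Jvar} is $\sum_{m\ge1}w_m(y_m-y_0)^2$ times a factor in $[\e^{-\eps s},1]$. Put $r=|r_1|+|r_2|$. Uniformly for $s\le L$,
\begin{gather*}
w_1\sim\eps\theta s,\qquad w_2\sim\tfrac12\eps(1+\eps)\theta s^2,\qquad\textstyle\sum_{m\ge3}w_m=O(\eps\theta s^3),\\
y_1-y_0=r_1+O(sr),\qquad y_2-y_0=\frac{\eps r_1+r_2}{1+\eps}+O(sr),\qquad y_m-y_0=O(r).
\end{gather*}
So the integral tends to $g_1^2/2+g_2^2/\{6(2-\alpha_0)\}$.

\textit{Case 2.} Let $\lambda=\lim\theta/n=1/(\e^{L_0}-1)$. Suppose first that $\alpha_0<1$. Typicality and \eqref{ode} give $K\sim t(L)$ and $W_2\sim\sum_mc_m\psi_\alpha(m)$. The other sums in $H$ are Riemann sums for the terms of \eqref{J}. Hence $T(H-J)T\to0$. The matrix $TJT$ is a continuous function of $(\alpha,L)$ alone, so its limit is positive definite by \eqref{Jvar}.

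Suppose next that $\alpha_0=1$. With $q=1/(1+\lambda)$, define
\begin{equation}\label{g12}
\begin{aligned}
G_1(\lambda)&=\int_0^1\frac{z\,dz}{\lambda+z}=(1+\lambda)\sum_{m\ge2}\frac{q^m}{m(m-1)},\\
G_2(\lambda)&=(1+\lambda)\int_0^1\frac{z\,dz}{(\lambda+z)^2}=(1+\lambda)\sum_{m\ge2}\frac{q^m}m.
\end{aligned}
\end{equation}
Typicality gives $M\sim\eps nG_1(\lambda)$, $D\sim\eps nG_2(\lambda)$ and $W_2\sim M/\eps^2$. Also,
\[
H_{11}=\eps'\sum_jja_jb_j(a_j+b_j)-\sum_{i>k}b_i^2=\frac\eps n\left\{\int_0^1\frac{2z\,dz}{(\lambda+z)^3}-\frac{G_2(\lambda)}{(1+\lambda)^2}+o(1)\right\}.
\]
Evaluating the integrals, we obtain
\[
THT\to\begin{pmatrix}\frac{G_1(\lambda)}{1+\lambda}&\frac{G_2(\lambda)}{1+\lambda}\\[2pt] \frac{G_2(\lambda)}{1+\lambda}&\frac{G_1(\lambda)}\lambda\end{pmatrix}=\int_0^{L_0}\begin{pmatrix}s\e^{-s}&1-\e^{-s}\\ 1-\e^{-s}&\e^s-1\end{pmatrix}ds.
\]
By \eqref{Jent}, $TJT$ has the same limit. The integrand is positive definite because $1-\e^{-s}<s$.

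\textit{Case 3.} By \eqref{KM}, $k\sim\kappa\theta L$. Riemann sums with mesh $1/(\theta L)$ give
\[
\sum_jj^pa_j^2\sim\theta^{-2}(\theta L)^{p+1}\gamma_p\qquad(p=0,1,2).
\]
The terms $\sum_ib_i^2\le1/\theta'$ and $W_2=O(\theta L)$ vanish after scaling by $T$. The same calculation applies to \eqref{J}. The Cauchy--Schwarz inequality gives $\gamma_1^2<\gamma_0\gamma_2$.

\textit{Case 4.} Here $\alpha'\sim\alpha$ and $\alpha k/\theta\sim\e^{\alpha L}\to\infty$. Comparison with integrals gives
\[
H_{11}=\frac{\eps'}{\alpha'\theta'}-\left\{\frac1{\alpha'(\theta'+\alpha'k)}-\frac1{\theta'+n-1}\right\}+O(\theta^{-2}).
\]
The last term is $O(1/\Lambda)$ times the first. If $\alpha_0<1$, each term in braces is $o(1/(\alpha\theta))$. If $\alpha_0=1$, then by \eqref{Dn} the expression in braces is
\[
\frac{\eps'\theta'+D+(1-\alpha'^2)k}{\alpha'(\theta'+\alpha'k)(\theta'+n-1)}\lesssim\frac{\eps L}k=o\Bigl(\frac\eps\theta\Bigr).
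\]
Thus $H_{11}\sim\eps/(\alpha\theta)$. The same holds for $J_{11}$ by \eqref{Jent}; when $\alpha_0=1$, use $\e^{-\alpha s}-\e^{-s}\le\eps s\e^{-\alpha s}$ to bound the integral over $s>L$.

Next, $0\le H_{12}\le\alpha'^{-2}\log(1+\alpha'k/\theta')\lesssim L/\alpha$ and $0\le J_{12}\le L/\alpha$. These entries vanish after scaling, since $T_1T_2L/\alpha=\alpha L\e^{-\alpha L/2}\to0$.

Finally, $\sum_jj^2a_j^2\sim t(L)/\alpha^2$, and the same holds for the corresponding integral in \eqref{J}. If $\alpha_0=0$, then $W_2$ and $\sum_mc_m\psi_\alpha(m)$ are $O(t(L))$, and $I(\alpha)\sim\alpha^{-2}$. If $\alpha_0>0$, then $\psi_{\alpha'}(m)\sim\psi_\alpha(m)\asymp\eps^{-2}$ uniformly in $m\ge2$. Typicality and dominated convergence then give
\[
W_2\sim\sum_mc_m\psi_\alpha(m)\sim t(L)\sum_m\frac{\alpha(\eps)_{m-1}}{m!}\psi_\alpha(m)=t(L)\{I(\alpha)-\alpha^{-2}\},
\]
where we used $\sum_{m>l}\alpha(\eps)_{m-1}/m!=(\eps)_l/l!$. In both situations, $H_{22}\sim J_{22}\sim\theta\e^{\alpha L}I(\alpha)/\alpha$. The function $\eps\alpha^2I(\alpha)$ is positive and continuous on $(0,1)$, with limit $1$ at both ends. So $\Gamma$ is positive definite.
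\end{proof}

\subsection{Stationary points}

\begin{lemma}\label{stat}
Along a typical sequence, for all large $n$, we have $1<K<n$ and $H$ is positive definite at every stationary point.
\end{lemma}

\begin{proof}
In all cases $K\ge M\to\infty$, so $1<K<n$. Let $\hat\omega$ now denote any sequence of stationary points, and evaluate $a_j$, $b_i$, $W_1$, $W_2$ and $H$ there. It suffices to prove positive definiteness along some subsequence. By \eqref{der} and \eqref{U2},
\begin{equation}\label{eqs}
\hat\eps\sum_jja_jb_j=\sum_{i>k}b_i,\qquad\hat\eps\sum_jja_j=\hat\eps W_1=\sum_mC_m\sum_{l<m}\frac{\hat\eps}{l-1+\hat\eps}.
\end{equation}
In Cases 1 and 2 we show that $\hat\omega$ is close to $\omega$. Lemma~\ref{hess} then applies, because definiteness of the Hessian at a stationary point does not depend on the coordinates. In Cases 3 and 4 we bound $H$ directly.

\medskip
\textit{Case 1.} Write $\sum_{i>k}b_i=D/(\hat\theta+i_*)$, where $K\le i_*<n$. Then $i_*\sim k\sim n$. Multiply the first equation in \eqref{eqs} by $\hat\theta+i_*$, subtract the second, and divide by the second. This gives
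\begin{equation}\label{ratio}
\frac{\sum_jja_j(i_*-j)b_j}{\sum_jja_j}=\frac{D-\hat\eps W_1}{\hat\eps W_1}\sim\frac{c_3}{(1+\hat\eps)c_2}\sim\frac{(1+\eps)n}{3(1+\hat\eps)\theta}\to0.
\end{equation}
Since $a_j$ is nonincreasing, the mean of $j$ under the weights $ja_j$ is at most $(2k+1)/3$. So the left side is at least $k/\{3(\hat\theta+n)\}$, and $n/\hat\theta\to0$. The left side is then equivalent to $n/(3\hat\theta)$. Now \eqref{ratio} and the second equation in \eqref{eqs} yield
\[
(1+\hat\eps)/\hat\theta\sim(1+\eps)/\theta,\qquad\hat\eps/\hat\theta\sim\eps/\theta.
\]
Subtracting gives $\hat\theta\sim\theta$, and hence $\hat\eps\sim\eps$.

\medskip
\textit{Case 2.} Here $k\asymp n$ and $M\asymp D\asymp D-M\asymp\eps n$. Lemma~\ref{exact}(b) gives $\hat\eps\gtrsim\eps$. The first equation in \eqref{eqs} gives $\hat\eps\sum_jjb_j^2\le D/k\lesssim\eps$. So $\sum_jjb_j^2$ is bounded, which forces $\hat\theta\gtrsim n$.

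If $\hat\theta/n\to\infty$ along a subsequence, then \eqref{eqs} gives $\hat\eps W_1\sim D$. This contradicts $\hat\eps W_1\le M+(D-M)/2$. Hence $\hat\theta\asymp n$, and the first equation gives $\hat\eps\asymp\eps$. Pass to a subsequence with
\[
\hat\theta/n\to\hat\lambda\in(0,\infty),\qquad\hat\eps/\eps\to\zeta\in(0,\infty),\qquad\hat\alpha\to\hat\alpha_0.
\]

If $\alpha_0=1$, then \eqref{eqs} becomes $\zeta G_p(\hat\lambda)=G_p(\lambda)$ for $p=1,2$. By \eqref{g12}, $G_2/G_1$ is the mean of $m-1$ under a power series distribution, so it is strictly increasing in $q$. Hence $\hat\lambda=\lambda$ and $\zeta=1$.

If $\alpha_0<1$, then also $\hat\alpha_0<1$. Let $f_m$ be the value of $c_m(s)$ at $(\theta,\alpha,s)=(\lambda,\alpha_0,\log(1+1/\lambda))$. Define $\hat f_m$ in the same way from $(\hat\lambda,\hat\alpha_0)$. Then $C_m/n\to f_m$ and $K/n\to\bar k:=\sum_mf_m$. Write $\varphi=\varphi_{\hat\alpha_0}$. The equations $\nabla\ell=0$ become
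\[
\int_0^{\bar k}\frac{dz}{\hat\lambda+\hat\alpha_0z}=\log\Bigl(1+\frac1{\hat\lambda}\Bigr),\qquad\int_0^{\bar k}\frac{z\,dz}{\hat\lambda+\hat\alpha_0z}=\sum_mf_m\varphi(m).
\]
By \eqref{ode}, the first says that $\sum_m\hat f_m=\bar k$. The second integral then equals $\sum_m\hat f_m\varphi(m)$. Moreover, $\sum_mmf_m=\sum_mm\hat f_m=1$. So $\hat f-f$ is orthogonal to the three sequences $1$, $m$ and $\varphi(m)$.

We finish with a sign-change argument in the manner of Karlin and Novikoff~\cite{KN}. The increments of $\log(\hat f_m/f_m)$ equal a constant plus $\log\{(m-\hat\alpha_0)/(m-\alpha_0)\}$, so they are monotone. For one choice of sign, $\delta_m=\pm(\hat f_m-f_m)$ is therefore positive exactly on an interval of integers.
\begin{itemize}
\item If the interval is $[p,\infty)$, then $\sum_m\delta_m(m-p+1/2)>0$, which is impossible.
\item If it is $[p,r]$, let $\chi$ be $\varphi$ minus its affine interpolant at $p$ and $r+1$. By strict concavity, $\delta_m\chi(m)\ge0$ for all $m$, and $\chi$ vanishes only at $p$ and $r+1$. Orthogonality forces $\delta$ to vanish off these two points, and then at them as well. This is impossible too.
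\end{itemize}
So the interval is empty, and $\sum_m\delta_m=0$ gives $\hat f=f$. Comparing ratios of consecutive terms yields $(\hat\lambda,\hat\alpha_0)=(\lambda,\alpha_0)$.

\medskip
\textit{Cases 3 and 4.} Put
\[
S_p=\sum_j(j-1)^pa_j^2,\qquad B=\sum_ib_i^2\le\frac1{(\hat\tau+\hat\eps)^2}+\frac1{\hat\tau+\hat\eps},\qquad y=\frac{\hat\alpha k}{\hat\tau}.
\]
In the coordinates $(\tau,\alpha)$, the negative Hessian has diagonal entries $H_{11}=S_0-B$ and $\tilde H=S_2+W_2-B$, and off-diagonal entry $S_1+B$. Since $H_{11}>0$ by Lemma~\ref{exact}(a), we must show that
\begin{equation}\label{goal}
(S_1+B)^2<H_{11}\tilde H.
\end{equation}
We use three facts. First, $W_2\ge M/\hat\eps^2$ and $B\le2/\hat\eps^2$, so $B=o(W_2)$. Second, if $\alpha_0<1$, then $\hat\eps\gtrsim1$ by Lemma~\ref{exact}(b) and \eqref{KM}. Third, if $\alpha_0=1$, then $\hat\eps/(l-1+\hat\eps)\le1/l$, together with \eqref{eqs} and \eqref{Dn}, gives
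\begin{equation}\label{upper}
\frac{\hat\eps k^2}{\hat\tau(1+y)}\lesssim\hat\eps\sum_jja_j\lesssim M\asymp\eps k.
\end{equation}
Pass to a subsequence along which $y$ has a limit in $[0,\infty]$.

\textit{Suppose that the limit is finite.} Then $\hat\theta=\hat\tau(1-y/k)>0$. If $\alpha_0=1$, then \eqref{eqs} and \eqref{upper} give
\[
\frac D{\hat\theta+n}\le\hat\eps\sum_jja_jb_j\le\frac{\hat\eps k^2}{\hat\tau(\hat\theta+k)}\lesssim\frac{\eps k}{\hat\theta+k}.
\]
So $D\lesssim\eps n$, contrary to \eqref{Dn}. Hence $\alpha_0<1$, and thus $\hat\eps\gtrsim1$ and $k/n\to0$.

The equation $U=0$ gives $k/\hat\tau\ge\log\{1+(n-1)/(\hat\tau+1)\}$. If $k/\hat\tau$ were bounded along a subsequence, this would imply $n\lesssim k$. So $k/\hat\tau\to\infty$. Riemann sums give
\[
S_p\sim\frac{k^{p+1}}{\hat\tau^2}\int_0^1\frac{z^p\,dz}{(1+yz)^2}.
\]
Therefore $S_1^2/(S_0S_2)$ has a limit smaller than one. Also $B\lesssim1/(1+\hat\tau)$, so $B/S_0\lesssim\hat\tau/k\to0$. Together with $B=o(W_2)$, this proves \eqref{goal}.

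\textit{Suppose that $y\to\infty$.} For $j\ge\hat\tau/\hat\alpha$ we have $jb_j\ge1/2$. Lemma~\ref{exact}(a) and comparison with integrals give
\[
H_{11}\ge\frac{\hat\eps}{2\hat\alpha\hat\tau}\Bigl(\frac12-\frac1{1+y}\Bigr),\qquad S_1\le\frac{\log(1+y)}{\hat\alpha^2},\qquad S_2\sim\frac k{\hat\alpha^2}.
\]
We claim that $\tilde H\gtrsim k/(\hat\alpha^2\hat\eps)$. If $\alpha_0<1$, this follows from $\tilde H\ge S_2$ and $\hat\eps\gtrsim1$. If $\alpha_0=1$, then \eqref{upper} gives $\hat\eps/\hat\alpha\lesssim M/k\to0$. So $\hat\alpha\to1$ and $\tilde H\gtrsim M/\hat\eps^2\gtrsim k/\hat\eps$. The claim follows, and
\[
\frac{S_1^2}{H_{11}\tilde H}\lesssim\frac{\log^2(1+y)}y\to0.
\]
It remains to bound $B$. If $\hat\tau\ge1$, then $\hat\eps^2B^2\le4\hat\eps/\hat\tau\lesssim H_{11}$. If $\hat\tau<1$, then by Lemma~\ref{exact}(a),
\[
\hat\eps^2B^2\le\frac{9\hat\eps}{(\hat\tau+\hat\eps)^3}\le9\hat\eps a_1^2b_1\le9H_{11}.
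\]
Since $\tilde H\gtrsim M/\hat\eps^2$, we get $B^2/(H_{11}\tilde H)\lesssim1/M\to0$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Part (a) is contained in Lemma~\ref{hess}. Since $\Delta=o_p(1)$, any statistic that tends to zero along every typical sequence is $o_p(1)$. The supremum in (b) is such a statistic by Lemma~\ref{hess}, because the points at which it is attained form a close sequence. The indicator that the assertion in (c) fails is such a statistic by Lemma~\ref{stat}.
\end{proof}

\section{Concluding remark}

Condition \eqref{AR} is sharp for estimating the two parameters together. It is not necessary for estimating $\alpha$ alone: for fixed $\omega$ with $\alpha>0$, the number $\Lambda$ is bounded, yet $\hat\alpha$ is consistent \cite{KMK}. We have not described the limits of the likelihood along general sequences with bounded $\Lambda$. One such boundary is $\theta\asymp n^{3/2}$ with fixed $\alpha$, where the expected number of parts of size three stays bounded and we expect a Poisson limit experiment. All results here also assume that the data follow \eqref{PSF}. The rates under the more general data-generating mechanisms of \cite{ABF} are a separate question.

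\end{document}
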